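# On the Memory Needed for One-Pass $\ell_p$ Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $d$ dimensions, $\ell_p$ volume sampling picks $k$ of them with probability proportional to the $p$-th power of the volume they span. A sampler is $\alpha$-approximate if it inflates no probability by more than a factor $\alpha$. Such a sample is the pivot in the MCMC subset selection algorithm of Deshpande and Pratap, whose initialization takes $k$ passes when $p>2$. We ask how the quality $\alpha$ of a pivot found in one pass depends on the memory available.

For every fixed $p>2$, and for $\alpha$ ranging from $1+\epsilon$ to $e^{\Omega(k)}$, we show that the number of input points that must be retained is
$$\tilde\Theta\left(\frac{k^{p/2}}{(\log 2\alpha)^{p/2-1}}\right).$$
The total memory of our algorithm is also nearly optimal, for all $d\ge 2k$ when $p\ge4$ and for $d\ge k^{3-p/2}$ when $2<p<4$. The main tool is a correlation inequality for $\ell_p$ volume sampling that replaces the negative dependence available at $p=2$.

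## 1 Introduction

Volume sampling is a basic tool for subset selection. Let $\mathcal X=\{x_1,\dots,x_n\}\subseteq\mathbb R^d$ have rank at least $k$, and let $\mathrm{vol}(S)$ be the volume of the parallelepiped spanned by $S$. The $\ell_p$ volume sampling distribution on $k$-subsets is
$$\mu_{\mathcal X}(S)=\frac{\mathrm{vol}(S)^p}{\sum_{|T|=k}\mathrm{vol}(T)^p}.$$
In expectation, the span of such a sample is a $(k+1)^p$ approximation for $\ell_p$ subspace approximation [14]. If we only have $\Pr(S)\le\alpha\,\mu_{\mathcal X}(S)$ for every $S$, this guarantee loses a factor $\alpha$.

Deshpande and Pratap [10] use an $\alpha$-approximate sample as a pivot, from which one further pass simulates many rounds of adaptive sampling. The length of their Markov chain grows with $\alpha$. For $p>2$ they initialize with $k$ passes of adaptive sampling, so the pivot accounts for all but one of their passes. This leads to our question: *how much memory does it take to find an $\alpha$-approximate pivot in one pass?*

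For $p=2$, later points can only lower the probability that an earlier point is selected. For $p>2$ they can raise it by a factor close to $k^{p/2-1}$, so a point that looked safe to discard may become essential. The answer depends on how many points can be promoted in this way at once.

### 1.1 Our results

Fix $p>2$ and $\epsilon>0$. Inputs have integer coordinates of absolute value at most $\Delta$, and $\tilde O$ hides powers of $\log(2nd\Delta)$.

- **Algorithm (Theorem 7).** For $1+\epsilon\le\alpha\le e^k$, one pass suffices while retaining $\tilde O(k^{p/2}/\log^{p/2-1}2\alpha)$ input points. The total memory is
$$\tilde O\left(\frac{d\,k^{p/2}}{\log^{p/2-1}2\alpha}+\frac{k^3}{\log 2\alpha}\right)$$
numbers. The first term dominates if $p\ge4$ or $d\ge k^{3-p/2}$.
- **Lower bound (Theorem 8).** For $\alpha\le e^{ck}$ and $d\ge 2k$, every one-pass sampler must retain $\Omega(k^{p/2}/\log^{p/2-1}(k\alpha))$ points. If it may encode its input arbitrarily, it still needs $\Omega(d)$ times that many bits.
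- **Correlation inequality (Lemma 1).** Under any conditioning on selected points, the probability that $t$ further given points are all selected is at most the product of their online Lewis weights times $\tilde O(k/t)^{(p/2-1)t}$.

In particular, the algorithm of [10] can be run in two passes for every $p>2$, with a $(1+\epsilon)$-approximate pivot.

Our results concern memory and passes. The algorithm uses real arithmetic and polynomial time per arriving point, but its post-processing takes time exponential in $k$. For $p>2$ we know of no polynomial-time sampler with constant $\alpha$, even offline.

## 2 Previous work

### 2.1 Volume sampling

Volume sampling was introduced for $p=2$ in [13] and extended to general $p$ in [14]. For $p=2$ there are exact algorithms [12], rapidly mixing chains [3], and reductions to small random subsets of the input [2, 8, 9]. These rely on determinantal identities or negative dependence, neither of which is available for $p>2$.

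Our algorithm borrows three devices from the case $p=2$: random projection before sampling [12, 17], an intermediate sample with a rejection step [8, 9], and rejection sampling within the chain rule [4]. Dan et al. [6] used Riesz–Thorin interpolation on sums of powers of determinants to bound approximation ratios. We use it, with a different operator, to bound inclusion probabilities.

### 2.2 One-pass subset selection and coresets

The sequel [11] to [10] obtains one pass by dropping the pivot, at the price of additive error. Mahabadi et al. [18] simulate adaptive sampling with noisy points for $p\in\{1,2\}$.

The strongest general tool is a strong coreset, which preserves the cost of every $k$-dimensional subspace within $1\pm\gamma$. For $p>2$, Woodruff and Yasuda [22] construct one of size $\tilde O(k^{p/2}\gamma^{-p})$, also in a stream. See [16] for recent nearly optimal constructions. Such a coreset preserves the normalizer of $\mu_{\mathcal X}$ within $(1\pm\gamma)^k$, so its direct use requires $\gamma\approx(\log\alpha)/k$. Even size $k^{p/2}/\gamma^2$ would then mean $k^{p/2+2}/\log^2\alpha$ points. Our bound is smaller by a factor $k^2$ at constant $\alpha$, and it falls below $k^{p/2}$ as $\alpha$ grows.

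Our sampling weights are the online Lewis weights of [20, 21]. Our lower bound follows the known pattern of nearly orthogonal vectors followed by long vectors that single out a few of them [1, 15].

## 3 Background

**Samplers.** An *$\alpha$-approximate sampler* fails with probability at most $2/3$ and otherwise outputs $k$ input points. Conditioned on not failing, it outputs each $S$ with probability at most $\alpha\,\mu_{\mathcal X}(S)$. Independent copies reduce the failure probability without changing $\alpha$. Bounds on $n$ and $\Delta$ are known in advance. We write $\kappa=p/2-1$.

**Frames.** A *$K$-frame* is a finite list of vectors $v_i$ of rank at least $k$, with weights $w_i>0$, such that
$$v_iv_i^\top\preceq A:=\sum_l w_lv_lv_l^\top\ \text{ for all } i,\qquad W:=\sum_i w_i\le K.$$
Thus $v_i^\top A^+v_i\le 1$ and $k\le\operatorname{rank}A\le W$. With $w^S=\prod_{i\in S}w_i$, the *law* of the frame on $k$-subsets is
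$$\mu(S)=w^S\mathrm{vol}(v_S)^p/Z,$$
where $Z$ is the normalizer. For $S\sim\mu$ and a linearly independent set $T$ of size $k-j$, put
$$f_T(i)=\frac{\Pr(i\in S\setminus T\mid T\subseteq S)}{w_i}=\frac{\sum_{|I|=j-1}w^I\,\|v_T\wedge v_i\wedge v_I\|^p}{\sum_{|J|=j}w^J\,\|v_T\wedge v_J\|^p}.\tag{1}$$
Here $v_T$ denotes the exterior product of the vectors in $T$. Note that $\sum_iw_if_T(i)=j$.

A *draw* is an index chosen with probability $w_i/W$. A list $Y$ of indices is *good* if
$$\frac W{|Y|}\sum_{a\in Y}v_av_a^\top\succeq A/2.$$
By the matrix Chernoff bound [19], a list of $\ell$ independent draws is good except with probability $Ke^{-\ell/(8K)}$.

**Interpolation.** By the Riesz–Thorin theorem, an operator on complex functions with norm at most $a$ on $L_2$ and at most $b$ on $L_\infty$ has norm at most $a^{2/p}b^{1-2/p}$ on $L_p$.

## 4 $\ell_p$ volume sampling in one pass

The algorithm has an accuracy parameter $\delta\in(0,1/36]$ and an integer parameter $1\le r\le k$. It samples all but $r-1$ of the points almost correctly and picks the rest crudely. Set
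$$m=\lceil 8p^2k/\delta\rceil,\qquad K=2m\log_2(2m^3nd\Delta^2/\delta^3),\qquad \eta=\delta/k,$$
$$L=(eK/r)^{\kappa},\qquad Q=\max\{L,eK/r\},\qquad \Lambda=2(2K)^\kappa,$$
$$M=\lceil CKL\ln K\rceil,\qquad s=\lceil CKQ\ln^2K\rceil,$$
where $C=C(p,\delta)$ is sufficiently large.

A *pool* $Y$ is a list of $N$ independent draws, split into groups $Y_0,\dots,Y_k$ with $|Y_0|=s$ and $|Y_j|=\lceil s/j\rceil$. So $N=O(s\log K)$. For $j\ge1$, define the distribution
$$\nu_j=(1-\eta)\,\mathrm{Unif}(Y_j)+\eta\,\mathrm{Unif}(Y_0)$$
on positions of the pool. We use two estimates of $Z$:
$$U(Y)=\frac{W^k}{k!\binom Nk}\sum_{J\subseteq Y,\,|J|=k}\mathrm{vol}(v_J)^p,\qquad \tilde Z(Y)=\frac{W^k}{k!}\mathop{\mathrm E}_{a_j\sim\nu_j}\mathrm{vol}(v_{a_1},\dots,v_{a_k})^p.$$
The sum is over sets of positions, and the $a_j$ are independent.

> **Algorithm 1: one-pass $\ell_p$ volume sampling**
>
> 1. Draw an $m\times d$ standard Gaussian matrix $G$, and set $A=0$, $W=0$. Create two lists $Y,Y'$ of $N$ single-item reservoirs each. Mark $2M$ positions of $Y$, chosen independently and uniformly.
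> 2. For each arriving $x_i\ne0$, let $y=Gx_i$.
>    - Set $w_i=1$ if $y\notin\operatorname{range}A$, and $w_i=\min\{1,(y^\top A^+y)^{p/2}\}$ otherwise.
>    - Set $v_i=w_i^{-1/p}y$. Add $w_iv_iv_i^\top$ to $A$ and $w_i$ to $W$.
>    - Each reservoir independently replaces its content by $v_i$ with probability $w_i/W$. A marked reservoir also stores $x_i$.
> 3. After the pass, fail unless $W\le K/2$ and both $Y$ and $Y'_0$ are good.
> 4. Continue with probability $\min\{1,U(Y)/\tilde Z(Y')\}$, and otherwise fail.
> 5. Give each of the $N$ vectors in $Y$ weight $2W/N$. Run Select on this frame, with the marked positions as its draws. Output the input points stored at the selected positions.

> **Select** (input: a $K$-frame and $2M$ independent draws from it)
>
> 1. Set $T=\emptyset$. For $j=k,k-1,\dots,r$, read unused draws from among the first $M$, accepting a draw $a$ with probability $\min\{1,f_T(a)/L\}$, until one is accepted. Add it to $T$. Fail if these draws run out.
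> 2. Fail unless the list of the last $M$ draws is good. Choose a set $J$ of $r-1$ positions of this list with probability proportional to $\|v_T\wedge v_J\|^p$. Return $T\cup J$.

### 4.1 A correlation inequality

In Sections 4.1 and 4.2, fix a $K$-frame and let $S\sim\mu$.

**Lemma 1.** *Let $T$ be linearly independent, and let $B$ be a set of $t$ indices disjoint from $T$, with $|T|+t\le k$. Then*
$$\Pr(B\subseteq S\mid T\subseteq S)\le\left(\frac{K^t}{t!}\right)^{\kappa}w^B.$$

*Proof.* Let $j=k-|T|$. For an alternating complex function $\phi$ on tuples of indices, let $\|\phi\|_q^q=\sum_Jw^J|\phi(J)|^q$, with one term for each set $J$. For $b\in B$, put $h_b(i)=v_i^\top A^+v_b$. Then
$$\sum_iw_ih_b(i)\,v_i=v_b,\qquad \sum_iw_ih_b(i)^2=v_b^\top A^+v_b\le1.\tag{2}$$
Writing $B=\{b_1,\dots,b_t\}$, define an operator from functions of $j$ indices to functions of $j-t$ indices by
$$(\mathcal C\phi)(I)=\sum_{i_1,\dots,i_t}\ \prod_{l=1}^t w_{i_l}h_{b_l}(i_l)\ \phi(i_1,\dots,i_t,I)=\sum_{|D|=t}w^D\det(H_D)\,\phi(D,I),$$
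where $H_D=(h_b(i))_{b\in B,\,i\in D}$.

Identify $\phi$ with the exterior form $\sum_J\sqrt{w^J}\phi(J)e_J$. Then $\mathcal C$ is a composition of interior products with the vectors $(\sqrt{w_i}h_b(i))_i$. These have length at most $1$ by (2), so $\|\mathcal C\|_{2\to2}\le1$.

By Cauchy–Binet, Hadamard's inequality and (2), we have $\sum_Dw^D\det(H_D)^2\le1$. Cauchy–Schwarz now gives
$$\|\mathcal C\|_{\infty\to\infty}\le\sum_Dw^D|\det H_D|\le\Big(\sum_Dw^D\Big)^{1/2}\le(K^t/t!)^{1/2}.$$
By interpolation, $\|\mathcal C\phi\|_p^p\le(K^t/t!)^\kappa\|\phi\|_p^p$.

Apply this to $\phi(J)=\langle g,v_T\wedge v_J\rangle$, where $g$ is a standard Gaussian vector in the $k$-th exterior power. By (2), $(\mathcal C\phi)(I)=\langle g,v_T\wedge v_B\wedge v_I\rangle$. Averaging over $g$ yields
$$\sum_{|I|=j-t}w^I\|v_T\wedge v_B\wedge v_I\|^p\le(K^t/t!)^\kappa\sum_{|J|=j}w^J\|v_T\wedge v_J\|^p.$$
The probability in the lemma is $w^B$ times the ratio of these two sums. ∎

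The next lemma says that capping $f_T$ at $L$ loses at most $r-1$ points in expectation, and that the capped function has a small second moment.

**Lemma 2.** *Let $f$ be a convex combination of functions $f_T$ with $|T|=k-j$. Then*
$$\sum_iw_i\min\{f(i),L\}\ge j-r+1,\qquad \sum_iw_i\min\{f(i),L\}^2\le2rQ(1+\ln L).$$

*Proof.* Put $\mathrm{ex}(\lambda)=\sum_iw_i(f(i)-\lambda)_+$ and $L_t=(eK/t)^\kappa$. We claim that
$$\mathrm{ex}(L_t)\le t-1\quad\text{for every integer }t\ge1.\tag{3}$$
This is trivial for $t>j$, and by convexity we may assume $f=f_T$. Let $F=\{i:f_T(i)>L_t\}$, let $w(F)$ be its total weight, and let $\xi=|S\cap F|$, conditioned on $T\subseteq S$. By Lemma 1,
$$\mathrm E\,(\xi-t+1)_+^t\le t!\;\mathrm E\binom{\xi}{t}\le\big(L_t\,w(F)\big)^t.$$
Jensen's inequality gives $\mathrm E\,\xi\le t-1+L_tw(F)$. Since $\mathrm E\,\xi=\sum_{i\in F}w_if_T(i)$, this proves (3). The case $t=r$ is the first assertion.

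Taking $t=\lceil eK\lambda^{-1/\kappa}\rceil$ in (3) gives $\lambda\,\mathrm{ex}(\lambda)\le eK\lambda^{1-1/\kappa}$. The right side is monotone in $\lambda$, so on $[1,L]$ it is at most $\max\{eK,rL\}=rQ$. Also $\mathrm{ex}(\lambda)\le j\le rQ$ for all $\lambda\ge 0$. Hence
$$\sum_iw_i\min\{f(i),L\}^2\le2\int_0^L\mathrm{ex}(\lambda)\,d\lambda\le2rQ(1+\ln L).\qquad∎$$

For the last few points we use a crude deterministic bound.

**Lemma 3.** *If $Y$ is good, then for every linear map $\Phi$ into a Euclidean space,*
$$\frac W{|Y|}\sum_{a\in Y}\|\Phi v_a\|^p\ge\frac1\Lambda\sum_iw_i\|\Phi v_i\|^p.$$

*Proof.* We may scale so that $\sum_iw_i\|\Phi v_i\|^2=1$. Since $v_iv_i^\top\preceq A$, every $\|\Phi v_i\|$ is at most $1$, so the sum on the right is at most $1$. The average of $\|\Phi v_a\|^2$ over $Y$ is at least $1/(2W)$. By convexity, the left side is at least $W(2W)^{-p/2}\ge1/\Lambda$. ∎

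### 4.2 Selection and estimation from few draws

**Lemma 4.** *Select fails with probability at most $2\delta$. It returns each $S$ with probability at most $\beta\mu(S)$, where $\beta=\binom k{r-1}\Lambda^{r-1}$.*

*Proof.* By Lemma 2, a draw at stage $j$ is accepted with probability at least $(j-r+1)/(LK)$. With an unlimited supply, Step 1 would use at most $LK(1+\ln k)\le\delta M$ draws in expectation. So it fails with probability at most $\delta$. Step 2 fails with probability at most $\delta$ by the matrix Chernoff bound.

Compare the output with a sample from $\mu$ listed in uniformly random order. Given its first elements $T$, the next element of that sample is $a$ with probability $w_af_T(a)/j$. By Lemma 2, the draw accepted at stage $j$ from an unlimited supply is $a$ with probability at most $w_af_T(a)/(j-r+1)$. Limiting the supply only lowers output probabilities. So Step 1 inflates probabilities by at most
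$$\prod_{j=r}^k\frac j{j-r+1}=\binom k{r-1}.$$

In Step 2, regard $J$ as an ordered tuple. Apply Lemma 3 to each of its $r-1$ entries in turn. This shows that the normalizer is at least
$$\Big(\frac M{W\Lambda}\Big)^{r-1}\sum_Jw^J\|v_T\wedge v_J\|^p,$$
where the sum is over all ordered tuples in the frame. A given tuple of distinct indices occurs at most $(M/W)^{r-1}w^J$ times in the list in expectation. So Step 2 inflates probabilities by at most $\Lambda^{r-1}$. ∎

Select needs the geometry of the whole frame, which we cannot store. We therefore run it on a pool. To control the resulting bias for every set $S$, however unlikely, we need a negative moment of an estimate of $Z$.

**Lemma 5.** *Let $Y$ be a pool.*

*(a) We have $\mathrm E\,U(Y)=Z$. Conditioned on the multiset of draws, the expectation of $\tilde Z(Y)$ is at most $U(Y)$.*

*(b) Conditioned on any good $Y_0$,*
$$\mathrm E\,\frac Z{\tilde Z(Y)}\le\beta':=e^{5\delta r}\binom k{r-1}\Big(\frac\Lambda\eta\Big)^{2r-2}.$$

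*Proof.* (a) The first claim follows from linearity of expectation. Given the multiset, its arrangement in the pool is uniform. Positions chosen from $\nu_1,\dots,\nu_k$ either collide, giving volume zero, or hold a uniformly random $k$-subset of the draws. This proves the second claim.

(b) Define $Z_j$ like $\tilde Z$, except that $a_1,\dots,a_j$ are independent draws from the whole frame. Then $Z_k=Z$ and $Z_0=\tilde Z$. By (1),
$$\rho_j:=\frac{Z_{j-1}}{Z_j}=\frac Wj\mathop{\mathrm E}_{a\sim\nu_j}f(a).$$
Here $f$ is the convex combination of the $f_T$, with $T=\{a_{j+1},\dots,a_k\}$, in which each $T$ is weighted by its contribution to $Z_j$. It depends only on $Y_0,Y_{j+1},\dots,Y_k$, and we condition on these groups.

By (1), $f(i)$ is a nonnegative combination of functions $\|\Phi v_i\|^p$. Lemma 3 applied to $Y_0$ therefore gives
$$\rho_j\ge\eta/\Lambda.\tag{4}$$
In particular, all $Z_j$ are positive. We use (4) for $j\le2r-2$.

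For $j\ge2r-1$, let $\theta=\sum_iw_i\min\{f(i),L\}$. By Lemma 2, $\theta\ge j-r+1\ge j/2$. Let $\zeta$ be the average of $W\min\{f(a),L\}/\theta$ over $a\in Y_j$, so that
$$\rho_j\ge(1-\eta)\,\theta\zeta/j.$$
This is an average of at least $s/j$ independent terms in $[0,2KL/j]$, each of mean $1$. The Chernoff bound and Lemma 2 give, for large $C$,
$$\Pr(\zeta<1/2)\le e^{-s/(16KL)}\le\frac{\eta^2}\Lambda,\qquad \operatorname{Var}\zeta\le\frac{8KrQ(1+\ln L)}{js}\le\frac{\delta r}{j(1+\ln k)}.$$
The polynomial $1-(z-1)+2(z-1)^2$ is positive everywhere and is at least $1/z$ for $z\ge1/2$. Using (4) when $\zeta<1/2$, we get
$$\mathrm E\,\frac1{\rho_j}\le\frac{j\,(1+2\operatorname{Var}\zeta)}{(1-\eta)(j-r+1)}+\eta\le\frac j{j-r+1}\exp\Big(3\eta+\frac{2\delta r}{j(1+\ln k)}\Big).$$
Since $Z/\tilde Z=\prod_j\rho_j^{-1}$, integrating out $Y_1,\dots,Y_k$ in this order proves (b). ∎

### 4.3 From the stream to a frame

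**Lemma 6.** *With probability at least $1-2\delta$ over $G$, Algorithm 1 produces a $K/2$-frame $(v_i,w_i)$. Its law is $\mu_{G\mathcal X}$. Moreover, $\mathrm E_G\,\mu_{G\mathcal X}(S)\le e^\delta\mu_{\mathcal X}(S)$ for every $S$.*

*Proof.* Almost surely $G\mathcal X$ has rank at least $k$. If $w_i=1$, then $v_iv_i^\top$ is a summand of $A$. Otherwise $v_i\in\operatorname{range}A$ and $v_i^\top A^+v_i=1$ on arrival. In both cases $v_iv_i^\top\preceq A$ from then on. Also $w^S\mathrm{vol}(v_S)^p=\mathrm{vol}(GS)^p$, which identifies the law.

To bound $W$, track the product of the nonzero eigenvalues of $A$, as in [20, 21]. A point in the range of $A$ multiplies it by at least $1+w_i\ge2^{w_i}$. Any other point multiplies it by its squared distance to that range. Let $B$ be the set of points of the second kind. Then
$$2^{W-|B|}\le\frac{(\operatorname{tr}A)^{|B|}}{\mathrm{vol}(GB)^2}.$$
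Almost surely, $B$ consists of the first $\min\{m,\operatorname{rank}\mathcal X\}$ points that raise the rank of the original stream. Hence $\mathrm{vol}(GB)^2$ is distributed as $\mathrm{vol}(B)^2\prod_{l=0}^{|B|-1}\chi^2_{m-l}$, and $\mathrm{vol}(B)\ge1$ by integrality.

With probability at least $1-\delta$, all these $\chi^2$ variables are at least $(\delta/m)^2$. With probability at least $1-\delta$, we have $\operatorname{tr}A\le\sum_i\|Gx_i\|^2\le mnd\Delta^2/\delta$. Together these give $W\le K/2$.

For every linearly independent $k$-set $S$, the ratio $\xi_S=\mathrm{vol}(GS)^p/\mathrm{vol}(S)^p$ is distributed as $\xi=\prod_{l=0}^{k-1}\chi_{m-l}^p$, with independent factors. By Jensen's inequality and Cauchy–Schwarz,
$$\frac{\mathrm E\,\mu_{G\mathcal X}(S)}{\mu_{\mathcal X}(S)}=\mathrm E\,\frac{\xi_S}{\sum_T\mu_{\mathcal X}(T)\xi_T}\le\sum_T\mu_{\mathcal X}(T)\,\mathrm E\,\frac{\xi_S}{\xi_T}\le\big(\mathrm E\,\xi^2\cdot\mathrm E\,\xi^{-2}\big)^{1/2}.$$
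A factor with $\nu\ge m/2$ degrees of freedom contributes
$$\frac{\Gamma(\nu/2+p)\,\Gamma(\nu/2-p)}{\Gamma(\nu/2)^2}\le e^{16p^2/m}$$
to the product in parentheses. Here we used $(\ln\Gamma)''(z)\le2/z$ for $z\ge1$, and $\nu/2-p\ge m/8$. The ratio is therefore at most $e^{8p^2k/m}\le e^\delta$. ∎

**Theorem 7.** *Fix $p>2$ and $\epsilon>0$. For every $1+\epsilon\le\alpha\le e^k$, there is a one-pass $\alpha$-approximate sampler that retains*
$$\tilde O\big(k^{p/2}/\log^{p/2-1}2\alpha\big)$$
*input points and stores $\tilde O\big(dk^{p/2}/\log^{p/2-1}2\alpha+k^3/\log2\alpha\big)$ numbers in total.*

*Proof.* Fix $G$ with $W\le K/2$. At the end of the pass, $Y$ and $Y'$ are independent pools. If $Y$ is good, then $\frac{2W}N\sum_{a\in Y}v_av_a^\top\succeq A$, so Step 5 forms a $K$-frame. The marked positions are independent draws from it.

*Output probabilities.* By Lemma 4, given $Y$ and $Y'$, a set $J$ of positions is output with probability at most
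$$\beta\cdot\frac{W^k}{k!\binom Nk}\cdot\frac{\mathrm{vol}(v_J)^p}{\tilde Z(Y')},$$
and only if $Y'_0$ is good. The expected number of sets $J$ that hold a given $S$ is $\binom Nk\,k!\,w^S/W^k$. By Lemma 5(b), $S$ is output with probability at most $\beta\beta'\mu_{G\mathcal X}(S)$. Averaging over $G$ with Lemma 6,
$$\Pr(\text{output }S)\le e^\delta\beta\beta'\,\mu_{\mathcal X}(S).\tag{5}$$

*Success probability.* The checks on $W$ and $Y$, together with Select, cause failure with probability at most $5\delta$. By Lemma 5(a) and concavity, the probability that $Y'_0$ is good and the coin in Step 4 accepts is at least
$$P:=\mathrm E\Big[\mathbf 1(Y'_0\text{ good})\min\{1,\tilde Z(Y)/\tilde Z(Y')\}\Big].$$
The two estimates are independent and identically distributed, so $P\ge1/2-\delta$. The algorithm therefore succeeds with probability at least $1/2-6\delta\ge1/3$.

When $r=1$ we can say more. Put $z=\tilde Z(Y)/Z$ and $z'=\tilde Z(Y')/Z$. By Lemma 5,
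$$\mathrm E\Big[\mathbf 1(Y_0\text{ good})\frac{(z-1)^2}z\Big]\le1-2(1-\delta)+e^{5\delta}\le8\delta.$$
Since $\mathrm E\,z\le1$, Cauchy–Schwarz gives $\mathrm E[\mathbf 1(Y_0\text{ good})|z-1|]\le\sqrt{8\delta}$. As $\min\{1,z/z'\}\ge1-|z-1|-|z'-1|$, the success probability is $1-O(\sqrt\delta)$.

*Parameters.* For $r=1$ we have $\beta\beta'=e^{5\delta}$. By (5), the sampler is then $(1+\epsilon)$-approximate for a small enough constant $\delta$. For $r\ge2$, it is $3e^\delta\beta\beta'\le K^{c_pr}$-approximate, for a constant $c_p\ge1$. Choose
$$r=\max\{1,\lfloor\ln\alpha/(c_p\ln K)\rfloor\}.$$
Then $r\le k$ and $r=\Omega(\ln(2\alpha)/\ln K)$. Since $K=\tilde O(k)$, the $2M$ retained points meet the stated bound.

The matrices $G$ and $A$, the retained points and the reservoirs occupy $O(Md+Nm)$ numbers, where $N=\tilde O(M+k^2/r)$. As $k\le d$, this is the stated total. The sums defining $U$, $\tilde Z$ and $f_T$ can be evaluated term by term in time $N^{O(k)}$, with $O(m^2)$ further numbers. ∎

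With two passes, the reservoirs can store indices instead of input points, and the second pass can fetch the $k$ selected ones. For $\alpha=1+\epsilon$ this takes $O(kd)+\tilde O(k^{p/2+1}+k^3)$ numbers. By the next theorem, for large $d$ the second pass saves a factor of nearly $k^{p/2-1}$.

## 5 A matching lower bound

In this section the sampler may perform arbitrary computations and read a free random string. It must output the coordinates of the selected points after the stream ends.

**Theorem 8.** *For every $p>2$ there is $c>0$ such that the following holds for all large $k$, all $d\ge2k$ and all $1\le\alpha\le e^{ck}$. A one-pass $\alpha$-approximate sampler needs*
$$\Omega\big(d\,k^{p/2}/\log^{p/2-1}(k\alpha)\big)$$
*bits of memory, even for $n\le k^{p/2}+k$ and $\Delta=O(k^2\sqrt d)$. If it outputs only points that it has retained, it must retain $\Omega(k^{p/2}/\log^{p/2-1}(k\alpha))$ points, whatever other memory it has.*

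*Proof.* Let $b=\lceil\ln(k\alpha)\rceil$ and $h=\lfloor c_1(k/b)^{p/2}\rfloor$, where $c_1=c_1(p)\le 1$ is a small constant fixed below. By choosing $c$ small and $k$ large, we can make $b/k$ smaller than any given constant. In particular $h\ge1$, and
$$hb=\Theta(k^{p/2}/b^{p/2-1}),\qquad hb\le k^{p/2}.$$

*The stream.* Choose $h$ independent, uniformly random $b$-dimensional subspaces $E_1,\dots,E_h$ of $\mathbb R^k\subseteq\mathbb R^d$. Block $t$ is an orthogonal basis of $E_t$ whose vectors have length $\sqrt k$. For a vector $z$ of another block and any $\gamma>1$, Lemma 2.2 of [7] gives
$$\Pr\big(\|P_{E_t}z\|^2\ge\gamma b\big)\le e^{-b(\gamma-1-\ln\gamma)/2}.$$
There are at most $k^p$ pairs $(t,z)$, and $b\ge\ln k$. So for a constant $\gamma=\gamma(p)$ we can fix the subspaces so that none of these events occurs. Put $\sigma=3\sqrt{\gamma b}$, which we may assume is at most $\sqrt k$.

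The *prefix* consists of all $h$ blocks. *Suffix $t$* is an orthogonal basis of $V_t=E_t^\perp\cap\mathbb R^k$ whose vectors have length $R=2k^2$.

Let $D=\lceil\sqrt d\rceil$, and round all coordinates to the nearest multiple of $1/D$. Replace the last $d-k$ coordinates of each prefix point by independent uniform elements of $\{0,1/D\}$. Each point moves by at most $1$, and scaling by $D$ gives integer inputs.

*Suffix $t$ forces most of block $t$.* Consider the prefix followed by suffix $t$, and let $S^*$ consist of block $t$ and the suffix. Divide the vectors of $S^*$ by their original lengths and keep their first $k$ coordinates. The result is an orthogonal matrix plus an error matrix.

The error matrix has operator norm at most $(k/R^2+b/k)^{1/2}\le1/2$ and nuclear norm at most $k/R+b/\sqrt k\le b$. We have $1-x\ge4^{-x}$ on $[0,1/2]$, and the moduli of the eigenvalues of a matrix sum to at most its nuclear norm. Hence
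$$\mathrm{vol}(S^*)\ge4^{-b}R^{k-b}k^{b/2}.$$

Now let $S$ omit $u$ points of block $t$ and $u'$ points of the suffix, so that it contains $u+u'$ points of other blocks. Shrink $V_t$ by a factor $\sqrt k$, leaving its orthogonal complement fixed. This divides $k$-dimensional volumes by at most $k^{(k-b)/2}$. Afterwards:

- suffix points have length at most $R/\sqrt k+1\le(1+1/k)R/\sqrt k$;
- points of block $t$ have length at most $2\sqrt k$;
- all other points have length at most $\sqrt{\gamma b}+2\le\sigma$.

Hadamard's inequality gives
$$\frac{\mathrm{vol}(S)}{\mathrm{vol}(S^*)}\le e\,8^b\Big(\frac\sigma{\sqrt k}\Big)^u\Big(\frac{\sigma\sqrt k}R\Big)^{u'}\le e\,8^b\Big(\frac{9\gamma b}k\Big)^{u/2}(2k)^{-u'}.$$
For $u\ge b/2$, the number of such sets is at most
$$2^bk^{u'}\frac{(hb)^{u+u'}}{u!}\le2^b(2eh)^uk^{(1+p/2)u'}.$$
With $q=2ec_1(9\gamma)^{p/2}$, the probability under $\mu_{\mathcal X}$ that $u\ge b/2$ is therefore at most
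$$e^p(2\cdot8^p)^b\sum_{u\ge b/2}q^u\sum_{u'\ge0}2^{-u'}.$$
We fix $c_1$ so small that this is at most $e^{-b}\le1/(k\alpha)$.

It follows that, with probability at least $\frac13(1-1/k)\ge\frac14$, the sampler outputs more than half of block $t$.

*Counting.* Run the sampler on the prefix, and continue from its memory state with each of the $h$ suffixes separately. Call a point of block $t$ *recovered* if it is output after suffix $t$. The expected number of recovered points is at least $hb/8$. This proves the bound on retained points. It also shows that at least $hb/16$ points are recovered with probability at least $1/16$.

Suppose the memory has $\mathsf B$ bits. For a fixed random string and a fixed memory state, all $h$ outputs are determined, because the suffixes do not depend on the random coordinates. Each prefix point independently appears in the output for its block with probability at most $k2^{-(d-k)}$. A union bound over states and over sets of recovered points gives
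$$\frac1{16}\le2^{\mathsf B}\,2^{hb}\,\big(k2^{-(d-k)}\big)^{hb/16}.$$
Since $d\ge2k$ and $k$ is large, $\mathsf B=\Omega(hbd)$. ∎

## 6 Conclusion

For $p>2$, a one-pass $\alpha$-approximate pivot costs about $k(k/\log2\alpha)^{p/2-1}$ retained points. The two bounds reflect the same fact: the rest of a stream can promote $t$ earlier points by a factor of about $(k/t)^{p/2-1}$ each, and by no more.

We do not know whether the term $k^3/\log2\alpha$ in the total memory is necessary. It matters only when $2<p<4$ and $d<k^{3-p/2}$. The trade-off for $1\le p<2$, and the best $\alpha$ attainable in polynomial time, also remain open.

## References

1. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. SODA 2010.
2. N. Anari, Y. P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS 2022.
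3. N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. COLT 2016.
4. S. Barthelmé, N. Tremblay and P.-O. Amblard. A faster sampler for discrete determinantal point processes. AISTATS 2023.
5. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976. (Theorem 1.1.1 is the Riesz–Thorin theorem.)
6. C. Dan, H. Wang, H. Zhang, Y. Zhou and P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS 2019.
7. S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
8. M. Dereziński, D. Calandriello and M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. NeurIPS 2019.
9. M. Dereziński, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. NeurIPS 2018.
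10. A. Deshpande and R. Pratap. On subspace approximation and subset selection in fewer passes by MCMC sampling. arXiv:2103.11107, 2021.
11. A. Deshpande and R. Pratap. One-pass additive-error subset selection for $\ell_p$ subspace approximation. ICALP 2022.
12. A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. FOCS 2010.
13. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
14. A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. STOC 2007.
15. P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA 2020.
16. H. Lin, V. Mirrokni and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
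17. A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. APPROX-RANDOM 2008.
18. S. Mahabadi, I. Razenshteyn, D. P. Woodruff and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
20. D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS 2022.
21. D. P. Woodruff and T. Yasuda. Online Lewis weight sampling. SODA 2023.
22. D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262.
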